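# The Limits of Error-Correcting Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error-correcting tournaments select a nearly best player with a constant regret ratio. We determine how far this extends to general max/min computations, against an adversary who pays only for the errors along one path. With skills in $\{0,1\}$, a constant ratio is always achievable. For a computation of size $s$ and depth $d$, the worst-case size needed is $s^{\Theta(\log d/\log\log s)}$, so polynomial overhead can be guaranteed exactly up to polylogarithmic depth. With graded skills, no size suffices. Every bracket that selects the best of $n$ players has regret ratio $\Omega(\log n/\log\log n)$, nearly that of single elimination.

## 1 Introduction

Suppose a decision is made in many small steps, each entrusted to an unreliable judge. One bad call can ruin the result, so the loss can be the average error multiplied by the number of steps. Beygelzimer, Langford, and Ravikumar [4] showed that this factor is avoidable when the task is to pick the best of $n$ players. Their tournaments have logarithmic depth and lose only a constant times the average error per round.

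It is natural to hope for a general principle. Selection is the simplest computation built from comparisons, and the same compounding affects medians, bottleneck paths, and values of games. Can each of these be rebuilt, at a reasonable cost, so that errors no longer compound?

In such problems a decision follows one path through a very large structure, so we charge the adversary along one path. We find two obstacles. One limits the size of the structure, and the other applies at every size. Logarithms are base 2.

**Previous Approaches** The adversary of [4] pays the skill difference in every missorted game, summed over the whole tournament. Ajtai et al. [1] study adaptive selection and sorting when all close comparisons may be wrong.

With skills in $\{0,1\}$, a missorted game is a *short-circuit fault* of Kleitman, Leighton, and Ma [13]. Kalai, Lewko, and Rao [11] protect any formula against a constant fraction of such faults on each path, at polynomial cost. Braverman et al. [5] show that the best fraction at subexponential cost is $1/5$. Efremenko, Molter, and Zehavi [7] build knockout trees that tolerate a fraction approaching $1/3$ when one player beats all others.

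For circuits of size $s$, Efremenko et al. [6] tolerate a fraction $1/51$ with size $s^{O(\log s)}$. Kalai and Saxena [12] obtain polynomial size when the depth is polylogarithmic. The overhead in [6] comes from remembering where to resume after an error. Fathollahi et al. [8] ask whether a similar overhead in interactive coding is necessary. We know of no earlier superpolynomial size lower bound for tolerating a small constant fraction of short-circuit faults.

**The Problem** There are $n$ players with skills $z_1,\dots,z_n\in[0,1]$. A *bracket* is a finite directed acyclic graph in which every node is reachable from a root. Leaves are labeled by players, with repetition allowed. Every other node is a *game* with two children. A *max game* should advance the better of the two players supplied by its children, and a *min game* the worse.

The *value* of a node is the skill it advances when all games are honest. Brackets are *equivalent* if their roots have the same value for all skills. The *size* is the number of nodes, and the *depth* is the length of a longest path.

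The *unfolding* of a bracket is the tree with one copy of a node for each path to it from the root. An adversary $A$ chooses the skills and decides which entrant advances in each game of the unfolding. A missorted game costs the difference between its entrants' skills. The adversary's cost $\ell_A$ is the largest total cost on a root-to-leaf path. The loss $\ell_B$ of the bracket $B$ is the absolute difference between the value of the root and the skill that the root advances.

**Definition 1.** *The* regret ratio *of a bracket $B$ of depth $D$ is*
$$\rho(B)=\sup_{A:\ \ell_B>0}\ \frac{\ell_B}{\ell_A/D}.$$
*We write $\rho_K(B)$ when skills are restricted to $\{0,1/K,\dots,1\}$.*

Thus $\rho_1$ concerns win/lose outcomes, and for trees it is the measure of [7, 11]. When nodes are shared, our adversary may decide a game differently depending on how it was reached. She is therefore stronger than the adversary of [6, 12], who fixes one set of faulty gates. Our constructions work against both. Our lower bounds are for the stronger one.

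**Simple Strategies that Do Not Work**

*Repeat every game.* The adversary can spend her whole budget on the repetitions of one game, so the ratio still grows with the depth.

*Remember every move.* Applying [11] to the unfolding gives a constant $\rho_1$, but the size can be exponential.

*Protect each threshold separately.* A skill difference is an integral over thresholds, so one might expect $\rho_1$ to control $\rho$. But different thresholds can be expensive on different paths, and then their costs do not add.

**Summary of Results**

**Theorem 1.** (Main Theorem)

**Part 1.** *Every bracket of size $s\ge4$ and depth $d\ge 2$ has an equivalent bracket with $\rho_1\le44$ and size $s^{O(\log d/\log\log s)}$.*

*Conversely, let $s$ be sufficiently large, $\log s\le d\le s$, and $\rho\ge1$. There is a bracket of size at most $s$ and depth at most $d$ such that every equivalent bracket with $\rho_1\le\rho$ has size at least*
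$$s^{\log d/(1000\log(\rho\log s))}.$$

**Part 2.** *Let $(8K)^K\le n$. Every bracket for the maximum of $n$ skills has $\rho_K\ge K/3$, and some bracket has $\rho_K\le5K$. For unrestricted skills, the best regret ratio lies between $(\frac13-o(1))\frac{\log n}{\log\log n}$ and $\lceil\log n\rceil$.*

The two lower bounds are the main contribution. Neither restricts the depth of the robust bracket. By Part 1, a constant ratio costs $s^{\Theta(\log s/\log\log s)}$ in the worst case. Polynomial size can force a ratio of $s^{\Omega(1)}$. The polylogarithmic depth reached in [12] is exactly the limit of polynomial overhead in our model.

The upper bound in Part 1 also applies to Boolean circuits, after negations are moved to the inputs. It gives size $s^{O(\log s/\log\log s)}$ at fraction $1/44$, improving both of the bounds of [6] quoted above, at the price of a large depth.

## 2 Single Elimination and Selection

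The first lemma is a pathwise version of Lemma 1 of [4].

**Lemma 1.** (Single Elimination) *Every bracket satisfies $\ell_B\le\ell_A$. Hence a balanced single-elimination tournament has $\rho\le\lceil\log n\rceil$.*

**Proof:** The error at a game is at most the larger error at its children plus the cost of the game. Apply this repeatedly from the root. ∎

For skills in $\{0,1\}$, we can read a bracket as a play from the root downward. A side called Max chooses the child at max games, and Min chooses at min games. Max wins if the leaf has skill 1, and Min wins otherwise. A node is *winning* for Max if its value is 1, and for Min if it is 0. The *favorite* is the side for which the root is winning.

Call the bracket *$k$-robust* if, for all skills in $\{0,1\}$, the favorite has a strategy that wins even when up to $k$ of its moves are overruled.

**Lemma 2.** (Overruling) *With skills in $\{0,1\}$, an adversary who causes a loss in a $k$-robust bracket missorts more than $k$ games on some path.*

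**Proof:** By symmetry, suppose the root has value 1 but advances skill 0. Descend through nodes that advance skill 0. At a min game, take any such child. At a max game, follow Max's strategy if her chosen child advances skill 0. Otherwise the game is missorted, and we overrule her. Max loses this play, so she was overruled more than $k$ times. ∎

The next construction uses the backtracking tree of Feige et al. [9]. Better constants are given in [7].

**Lemma 3.** (Selection) *For $k\ge1$, the maximum of $n$ skills has a $k$-robust bracket of depth at most $2\lceil\log n\rceil+4k$ and size polynomial in $n$ and $k$. So does the minimum.*

**Proof:** Take a balanced binary tree on the players. Attach to each leaf a path of length $k$ with a loop at its far end. Max moves a token from the root along edges for $\lceil\log n\rceil+2k$ steps. The result is the player whose leaf or path holds the token, or an arbitrary player if there is none. Each step is a choice among at most three neighbors, so it takes at most two max games.

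Max heads for the far end of a path belonging to a player of skill 1. Her distance from it starts at no more than $\lceil\log n\rceil+k$. An undisturbed step lowers the distance by one or keeps it at zero. An overruled step raises it by at most one. Whether or not it ever reaches zero, the final distance is at most $k$, so she wins. The minimum is symmetric. ∎

Brackets that agree on $\{0,1\}$ skills are equivalent, because thresholding commutes with max and min.

**Corollary 1.** *The maximum of $n\ge2$ skills has a bracket with $\rho_K\le5K$ for every $K$.*

**Proof:** Take $k=2\lceil\log n\rceil$ in Lemma 3, so the depth is at most $5k$. Threshold at the best skill. By Lemma 2, any loss requires more than $k$ missorts on one path, each costing at least $1/K$. The loss is at most 1. ∎

## 3 Error-Correcting Brackets

Let $C$ have size $s$ and depth $d$. We simulate a play of $C$ while allowing either side to rewind it. Rewinding to dyadic checkpoints goes back to Schulman [16], and checkpoints are used to save memory in [6, 8]. Kalai and Saxena [12] introduced the idea of spending depth to remember less. We do so by making real moves only at times with sparse binary expansions.

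**Algorithm Description** Put
$$b=\lceil\log s\rceil,\qquad w=\lceil\log d/\log b\rceil,\qquad Z=4^{bw},\qquad k=5Z.$$
Let $T$ be the set of positive integers below $Z$ whose binary expansions have exactly $w$ ones, no two adjacent. Choosing one even position in each of $w$ blocks of $2b$ bits shows that $|T|\ge b^w\ge d$. For $p>0$, let $\mathrm{low}(p)$ be the largest power of two dividing $p$.

The *state* consists of a stack, a pointer $t$, and the number of objections Max has made. The stack holds pairs (time, node of $C$), with increasing times. We call its last time *top*. Initially the stack is $(0,\text{root})$ and $t=0$. There are $Z+13k$ steps, each as follows.

1. Max chooses whether to object. If she does not, Min chooses whether to object.
2. If either objects, set $t:=\max(t-1,0)$. If $t$ is now the time of the entry below the top, pop the top entry.
3. If neither objects, increase $t$ by one. If $t$ now exceeds top, push an entry with time $t$.

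A pushed entry repeats the previous top node, unless $t\in T$ and that node is a game. In that case the owner of the game chooses a child, and the entry holds the child. After a push, delete every entry whose time $p>0$ satisfies $p+2\,\mathrm{low}(p)\le t$.

If top is at least $Z+k$ after the last step, all times in $T$ have been passed. The top node is then a leaf, and it is the result. Otherwise play continues in a bracket from Lemma 3 on all players of $C$. We use the one for the maximum if Max objected at most $3k$ times, and the one for the minimum if she objected more often.

The bracket $B$ has a game for each binary choice above, indexed by the step number and the state.

**Analysis** The pointer never exceeds top and always exceeds every other stored time.

**Lemma 4.** (Stack) *Every stored time $p>0$ satisfies $p+2\,\mathrm{low}(p)>\mathrm{top}$, and $p-\mathrm{low}(p)$ is also stored. Given the stored times, there are at most $s^{3w+4}$ possibilities for the stored nodes.*

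**Proof:** Pops preserve the first two properties, and deletion enforces the first. When $t$ is pushed, $t-\mathrm{low}(t)$ arises from $t-1$ by repeatedly clearing the lowest one, so it is stored. If $p$ survives deletion, so does $p'=p-\mathrm{low}(p)$, since either $p'=0$ or $\mathrm{low}(p')\ge2\,\mathrm{low}(p)$.

Define the *rank* of $p$ as $|T\cap[0,p]|$. Entries of equal rank hold the same node. By the first property, a stored $p>0$ is determined by top and $\mathrm{low}(p)$. Explicitly, every stored time consists of the $j$ highest ones of top, followed by a run of $r$ consecutive ones starting just below the next one of top, for some $j,r\ge0$.

A binary prefix with $w+1$ ones, or with two adjacent ones, begins no element of $T$. All numbers with that prefix therefore have the same rank. So all $j>w$ give one rank, and each $j\le w$ gives at most three. There are at most $3w+4$ ranks. ∎

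**Theorem 2.** (Size Bound) *$B$ is equivalent to $C$, is $k$-robust, has depth at most $44k$, and has size $s^{O(w)}$.*

**Proof:** Let the favorite of $C$ object exactly when the stack contains a node that is losing for it. Otherwise it chooses winning children. Suppose it is overruled at most $k$ times.

Call a maximal period during which a losing node is stored an *episode*. An episode begins with an overruled push of some time $t_0+1\in T$. Suppose it contains $f$ overruled steps, including that push. Every other step in the episode lowers the pointer. Hence top stays at most $t_0+f<Z+k$.

Let $2^i$ be the least power of two that is at least $f$. Let $p$ be $t_0$ rounded down to a multiple of $2^i$. By Lemma 4, $p$ is stored when the episode begins. It is not deleted during the episode, since either $p=0$ or
$$p+2\,\mathrm{low}(p)\ge p+2^{i+1}>t_0+f.$$
The episode is over by the time the pointer reaches $p$. As $t_0-p<2f$, the episode contains at most $3f$ objections. Outside episodes the favorite objects only when overruled. So it objects at most $3k$ times in all.

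If the final top is at least $Z+k$, no episode is in progress, and the resulting leaf is winning. Otherwise there were more than $6k$ objections, because the final pointer is at least $Z+13k$ minus twice their number. If Max is the favorite, she made at most $3k$ of them. If Min is the favorite, Max made more than $3k$. In both cases play enters the favorite's own selection bracket. Some leaf of $C$ is winning for the favorite, so it wins there. This proves robustness and equivalence.

The depth is at most $3(Z+13k)+2b+4k\le44k$. The step number, pointer, objection count, and top each take $O(Z)$ values. Given top, the stored times form a subset of at most $\log Z+O(1)$ candidates. By Lemma 4, the size is $Z^{O(1)}s^{3w+4}=s^{O(w)}$. ∎

Since $s<2^{d+1}$, we have $w=O(\log d/\log\log s)$. With Lemma 2, this gives the upper bound in Part 1.

## 4 Application to Learning

The tournaments of [4] reduce multiclass prediction to binary classification. Brackets describe the corresponding reductions for deterministic sequential decisions:

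1. Players are final outcomes, and skills are their payoffs.
2. A node is a state of the controller, including whatever it stores for backtracking.
3. The adversary is the learned binary decision rule, which may depend on the history.
4. The cost of a game is the regret of that decision, measured by the payoffs its two branches yield under the learned rule. Training from the leaves upward uses this comparison [2, 4].
5. The quantity $\ell_A/D$ is the regret per round on the worst trajectory.

Lemma 1 is then the familiar bound of horizon times average regret. Theorem 1 says when a redesigned controller can remove the horizon factor.

For one agent with win/lose payoffs, simple backtracking removes it. For two opposing agents with win/lose payoffs, $s$ positions, and horizon $d$, removing it takes $\Theta(\log s\cdot\log d/\log\log s)$ bits of controller memory in the worst case. With graded payoffs it cannot be removed, even for one agent. For $2^d$ outcomes, every controller has ratio $\Omega(d/\log d)$, however long it runs and however much it stores.

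These conclusions concern reductions in which each decision is judged by the payoffs of its own branches.

## 5 Lower Bounds

### 5.1 Win/Lose Skills

The hard function is a variant of the generation function of Raz and McKenzie [14]. Fix $\rho\ge1$ and integers $N\le m$, with $m$ larger than an absolute constant. Put
$$w=\left\lfloor\frac{\log N}{10\log(\rho\log m)}\right\rfloor,\qquad W=3w,$$
and assume $w\ge1$.

Layer 0 consists of a single *source*. Each of the layers $1,\dots,N$ consists of $W$ blocks of $m$ *points*. There is a player $uu'$ for each pair $u,u'$ in consecutive layers. Set $F(u)=1$ on layer $N$, and on earlier layers set
$$F(u)=\min_{1\le i\le W}\ \ \max_{u'\text{ in block }i\text{ of the next layer}}\ \min\{z_{uu'},F(u')\}.$$
Let $f=F(\text{source})$. The definition gives a bracket of size at most $3NW^2m^2$ and depth at most $N(\lceil\log W\rceil+\lceil\log m\rceil+1)$.

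**Theorem 3.** (Size Lower Bound) *Every bracket for $f$ with $\rho_1\le\rho$ has size at least $m^{w/2}$.*

Suppose instead that such a bracket $B$ has size $M<m^{w/2}$ and depth $D<M$. We first show that each node effectively remembers fewer than $w$ points. We then show that this is too few to recover from errors.

We use two families of inputs. A *transversal* $X$ consists of the source and one point from each block. It gives skill 1 exactly to the players $uu'$ with $u,u'\in X$. Backward induction gives $F=1$ on $X$, so $f=1$.

Let $P$ be the set of points in layers $1,\dots,N-1$. A *labeling* is a map $y:P\to\{1,\dots,W,\bot\}$. By convention, $y=1$ at the source and $y=\bot$ on layer $N$. It gives $uu'$ skill 0 exactly when $u'$ lies in block $y(u)$ and $y(u')=\bot$. All other skills are 1. Backward induction gives $F(u)=0$ whenever $y(u)\ne\bot$, so $f=0$.

Let $S_v(y)$ be the least cost at which the adversary can make node $v$ advance skill 1 on input $y$. Set $S_v(y)=D$ if she cannot. Then $S_{\rm root}(y)\ge D/\rho$, and $S_v(y)=0$ at a leaf of skill 1. She controls the two subtrees of a game independently. For a game $v$ with children $a,b$, this gives
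$$
\begin{aligned}
&S_v\le\min(S_a,S_b)&&\text{at a max game},\\
&S_v\le\max(S_a,S_b),\quad S_v\le1+\min(S_a,S_b)&&\text{at a min game}.
\end{aligned}\tag{1}
$$

A *pattern* is a labeling of a subset of $P$. The next lemma is in the spirit of Razborov's sunflower approximations [15] and the lifting theorem of Garg et al. [10]. The feature we need is that one small set of points serves all error budgets at once.

**Lemma 5.** (Few Points) *There are a set $Y$ of labelings, a transversal $X$, and sets $J_v\subseteq X\cap P$ with $|J_v|<w$, with the following properties. Every pattern $\tau$ on at most $3w$ points extends to a member of $Y$, so we may define*
$$\sigma_v(\tau)=\max\{S_v(y): y\in Y\text{ extends }\tau\}.$$
*If $\tau$ has domain $J_v$, and $\tau'$ extends it to at most $2w$ further points of $X\cap P$, then $\sigma_v(\tau')=\sigma_v(\tau)$.*

**Proof:** Put $q=W+1$ and use the uniform measure on labelings. Consider the sets
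$$\{y: y\text{ extends }\tau,\ S_v(y)\ge j\},$$
where $v$ is a node, $0\le j\le D$ is an integer, and $\tau$ has at most $w$ points. There are at most $\Lambda=M^2(q|P|+1)^w$ of them. Let $\eta=q^{-3w}/(2\Lambda)$.

Start with all labelings. While one of these sets has a nonempty remainder of measure below $\eta$, remove that remainder. Let $Y$ be what is left. Each set is removed at most once, so the removed measure is less than $q^{-3w}$. This proves the first property.

Fix $v$ and a pattern $\tau$ on fewer than $w$ points. Call a pattern $\pi$ on at most $2w$ other points *harmful* if $\sigma_v(\tau\cup\pi)<\sigma_v(\tau)$. The members of $Y$ that extend $\tau$ and attain $\sigma_v(\tau)$ have measure at least $\eta$. None of them extends a harmful pattern. Thus $r$ harmful patterns with disjoint domains satisfy
$$\eta\le(1-q^{-2w})^r.$$
A maximal disjoint family therefore covers at most $2wq^{2w}\ln(1/\eta)$ points. These points meet the domain of every harmful pattern.

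For $|J|<w$, let $H(v,J)$ be the union of these sets of points over all $\tau$ with domain $J$. It is disjoint from $J$, and
$$|H(v,J)|\le2wq^{3w}\ln(1/\eta)\le\sqrt m.$$
The last step uses $q\le\log m$, $q^{3w}\le m^{0.3}$, and $\ln(1/\eta)=O(\log^2m)$.

For each $v$, there are at most $m^{w/2}$ sequences $p_1,\dots,p_w$ with $p_i\in H(v,\{p_1,\dots,p_{i-1}\})$. A uniformly random transversal contains a given sequence with probability at most $m^{-w}$. Since $M<m^{w/2}$, some transversal $X$ contains no such sequence for any $v$.

Starting from $J=\emptyset$, add a point of $H(v,J)\cap X$ as long as one exists. This stops at a set $J_v$ of fewer than $w$ points. Then $H(v,J_v)$ misses $X$, so no harmful pattern has its domain inside $X$. ∎

Fix these objects. The *pebbles* of a pattern on points of $X$ are the source and the points whose label is not $\bot$. The *target* of a pebble with label $i$ is the point of $X$ in block $i$ of the next layer. A pattern is *legal* if it assigns $\bot$ to no target of a pebble. Its *front* is the largest layer containing a pebble.

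A legal pattern extends legally to any larger set $J\subseteq X\cap P$ with $|J|<W$, and its front increases by at most one. To see this, give each new point that is a target of an old pebble a label whose own target lies outside $J$. Give the other new points $\bot$. Restricting a pattern also preserves legality.

A *position* consists of a path in $B$ from the root to a node $v$ of value 1 on $X$, together with a legal pattern $\tau$ on $J_v$. Its *time* is the length of the path, its *score* is $\sigma_v(\tau)$, and its front is that of $\tau$. One position *follows* another if its path equals or extends the other's.

**Lemma 6.** (Moves)

1. *A position not at a leaf has a follower one time unit later, with no smaller score and with front larger by at most one.*
2. *If $\alpha'$ follows $\alpha$ after $\Delta$ time units, there is a position on the same path as $\alpha'$ with score at least $\mathrm{score}(\alpha)-\Delta$ and front at most $\mathrm{front}(\alpha)+1$.*
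3. *A position at a leaf with front at most $N-3$ has score 0.*

**Proof:** In each part we extend the pattern $\tau$ at $v$ legally, as above. Lemma 5 then supplies $y\in Y$ that agrees with the extension and has $S_v(y)=\sigma_v(\tau)$.

For part 1, extend to $J_v\cup J_a\cup J_b$, where $a,b$ are the children. By (1), some child has value 1 on $X$ and has $S(y)\ge S_v(y)$. Move to that child and restrict the pattern.

For part 2, let $v'$ be the node of $\alpha'$, and extend the pattern of $\alpha$ to $J_v\cup J_{v'}$. By (1), $S(y)$ falls by at most one along each edge. Restrict to $J_{v'}$.

For part 3, the leaf is a player $uu'$ with $u,u'\in X$. Extend to include whichever of $u,u'$ lie in $P$. The front is now at most $N-2$. If $uu'$ had skill 0 under $y$, then $u$ would be a pebble whose target $u'\in P$ has label $\bot$. This contradicts legality, so $S_v(y)=0$. ∎

Part 2 lets the adversary undo recent progress, at a price equal to the time it took. If the current node has forgotten the intermediate layers, the front falls much further than she paid for. The next lemma exploits this at $w$ scales.

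Put $\varepsilon=1/(2\rho w)$ and $I=\lceil\varepsilon^{-1}\ln M\rceil$. Define $N_0=0$ and $N_{r+1}=I(N_r+1)+1$. A follower is *$r$-cheap* if the score has fallen by at most $r\varepsilon$ times the elapsed time. This relation is transitive.

**Lemma 7.** (Checkpoints) *Let $r,a\ge0$ be integers. Every position with front at most $a$ has an $r$-cheap follower with front at most $a+N_r$, whose node $v$ either is a leaf or has at least $r$ points of $J_v$ in layers beyond $a$.*

**Proof:** For $r=0$, take the position itself. Assume the claim for $r$.

Among the $(r+1)$-cheap followers with front at most $a$, let $\alpha_0$ be one of latest time. If it is at a leaf, we are done. Otherwise part 1 of Lemma 6 gives $\alpha_1$, one unit later, with front at most $a_1=a+1$.

For $i=1,\dots,I$, apply the claim for $r$ to $\alpha_i$ with threshold $a_i+1$. This gives $\alpha_{i+1}$ with front at most $a_{i+1}=a_i+1+N_r$. Each of these positions is an $r$-cheap follower of $\alpha_0$ with front at most $a+N_{r+1}$. We are done if some $\alpha_{i+1}$ is at a leaf. We are also done if its set $J$ has a point in the layers $a+1,\dots,a_i+1$, since it has $r$ more beyond them.

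Suppose neither ever happens. Let $\Delta_i$ be the time from $\alpha_0$ to $\alpha_i$. Apply part 2 of Lemma 6 to $\alpha_i$ and $\alpha_{i+1}$. The resulting position has front at most $a_i+1$. A front is either 0 or the layer of a point of $J$, so this front is in fact at most $a$. Its score is at least
$$\mathrm{score}(\alpha_0)-r\varepsilon\Delta_i-(\Delta_{i+1}-\Delta_i).$$
It is later than $\alpha_0$, so it cannot be an $(r+1)$-cheap follower of $\alpha_0$. Hence $\Delta_{i+1}-\Delta_i>\varepsilon\Delta_{i+1}$. As $\Delta_1=1$, we get $\Delta_{I+1}>(1-\varepsilon)^{-I}\ge M>D$, which is impossible. ∎

**Proof of Theorem 3:** Extending the empty pattern gives a position at the root with front at most 1 and score at least $D/\rho$. Apply Lemma 7 with $a=1$ and $r=w$. Every $J_v$ has fewer than $w$ points, so the resulting position is at a leaf. Its front is at most
$$1+N_w\le(I+2)^w\le(\rho\log m)^{3w}\le N^{0.3}\le N-3.$$
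Here we used $I\le\rho w^2\ln m+1$, and that $w\ge1$ forces $N$ to be large. Its score is at least $D/\rho-w\varepsilon D>0$, contradicting part 3 of Lemma 6. ∎

To finish Part 1, suppose first that $d\ge(\rho\log s)^{100}$. Take $m=\lfloor s^{1/4}\rfloor$ and $N=\min(m,\lfloor d/\log s\rfloor)$. Then $f$ has a bracket of size at most $s$ and depth at most $d$. Also $m\ge s^{1/5}$ and $N\ge d^{1/5}$, so $w\ge\log d/(100\log(\rho\log s))$. Theorem 3 gives the stated bound. For smaller $d$, the stated bound is at most $s^{1/10}$, and the maximum of $\lfloor\sqrt s\rfloor$ players already needs that many leaves.

### 5.2 Graded Skills

With many skill levels, the adversary can remove a strong player through a sequence of narrow upsets. She needs opponents of the right intermediate skills, and a bracket may try to keep them away. We show that on a suitable random input it cannot.

**Theorem 4.** (Ratio Lower Bound) *If $(8K)^K\le n$, every bracket for the maximum of $n$ skills has $\rho_K\ge K/3$.*

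We work in the unfolding and scale skills to integer *heights* $0,\dots,K$. Let $U_v$ be the value of $v$. The *excess* of a missorted game is its cost minus one. Other games have excess zero.

For an integer $e\ge0$, a height is *$e$-reachable* at $v$ if the adversary can make $v$ advance it with total excess at most $e$ on every path from $v$. Let $L_v(e)$ be the least $\ell$ such that all of $\ell,\dots,U_v$ are $e$-reachable.

For $1\le h\le K$, the *$h$-blurred input* replaces every height $h$ by $h-1$. Blurring is monotone, so it commutes with max and min. The *$h$-walk* descends from a node as follows.

- At a max game, it takes a uniformly random child among those of value at least $h-1$. If there is none, it goes left.
- At a min game, it takes the child of smaller blurred value, going left on a tie.

The distribution of this walk depends only on the blurred input. Let $p_h(v)$ be the probability that the $h$-walk from $v$ ends at a player of height exactly $h$. Put
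$$Q_v(\ell)=\sum_{h=\ell}^{U_v}p_h(v),\qquad \beta=1-\frac1{2K}.$$
The next lemma is a weight argument in the style of Berlekamp [3]. It says that a node can resist the adversary only if these walks tell apart heights that they cannot see.

**Lemma 8.** (Weight) *If $1\le\ell\le L_v(e)$, then $Q_v(\ell)\ge2^{-(K-\ell)\beta^e}$.*

**Proof:** We use induction from the leaves, for all $\ell$ and $e$ together. At a leaf, $p_{U_v}(v)=1$.

At a min game, let $a$ be the child of smaller value, or the left child on a tie. Leaving the other subtree honest shows that $L_v(e)\le L_a(e)$. For $h\le U_v$, both children have value at least $h$, so blurring preserves their order and the $h$-walk goes to $a$. Hence $Q_v(\ell)=Q_a(\ell)$, and the hypothesis applies.

Now let $v$ be a max game with children $a,b$, named so that $L_a(e)\ge L_b(e)$. By monotonicity in $\ell$, we may assume $\ell=L_v(e)$. Then $\ell-1$ is not $e$-reachable at $v$. Put $j=K-\ell$. The $h$-walk enters a child of value at least $h$ with probability at least $1/2$, so
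$$Q_v(\ell)\ge\tfrac12\big(Q_a(\ell)+Q_b(\ell)\big).\tag{2}$$

We must have $L_a(e)\ge\ell$. Otherwise the child of value $U_v$ could advance $\ell-1$ while the other advances at most $\ell-1$. There are three cases.

*Case 1: $L_b(e)\ge\ell$.* Apply the hypothesis to both children in (2).

*Case 2: $U_b\le\ell-2$.* For $\ell\le h\le U_v$, the $h$-walk goes to $a$. So $Q_v(\ell)=Q_a(\ell)$, and the hypothesis applies.

*Case 3: $L_b(e)\le\ell-1\le U_b$.* Let $\gamma$ be the largest integer in $[0,e]$ with $L_b(e-\gamma)\le\ell-1$, and put $t=\gamma+1$.

If $L_a(e-\gamma)\le\ell+\gamma$, the adversary can have $b$ advance height $\ell-1$ and let that player win at $v$, with further excess at most $\gamma$. This is impossible, so $L_a(e-\gamma)\ge\ell+t$. In particular $t\le j$, and
$$Q_a(\ell)\ge Q_a(\ell+t)\ge2^{-(j-t)\beta^{e-\gamma}}.$$

Bernoulli's inequality gives $j\beta^i\ge j-i/2$ for integers $i\ge0$. If $\gamma=e$, then (2) yields $Q_v(\ell)\ge2^{-(j-e)}\ge2^{-j\beta^e}$.

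If $\gamma<e$, maximality gives $L_b(e-t)\ge\ell$, so $Q_b(\ell)\ge2^{-j\beta^{e-t}}$. By (2) and the inequality of arithmetic and geometric means,
$$Q_v(\ell)\ge2^{-(j-t/2)\beta^{e-t}}\ge2^{-j\beta^e}.\qquad∎$$

**Proof of Theorem 4:** Draw the heights independently, giving height $h$ probability proportional to $(8K)^{-h}$. Conditioned on the $h$-blurred input, each player has height $h$ with probability at most $1/(8K)$. The walk depends only on that input, so
$$\mathbf E\,p_h(\text{root})\le\frac1{8K},\qquad \mathbf E\,Q_{\rm root}(1)\le\frac18.$$
Thus $Q_{\rm root}(1)\ge1/2$ has probability at most $1/4$.

Each player has height $K$ with probability at least $1/(2n)$. The probability that none does is at most $\exp(-1/2)<3/4$. We can therefore fix heights with maximum $K$ and $Q_{\rm root}(1)<1/2$.

Take $e=\lceil2K\ln K\rceil$, so that $K\beta^e\le1$. Lemma 8 forces $L_{\rm root}(e)=0$. The adversary can thus crown a player of height 0 at cost at most $D+e$ in height units, where $D$ is the depth. Every player labels a leaf, so $D\ge\log n\ge K\log(8K)$, and hence $e\le2D$. In skill units, the loss is 1 and the cost is at most $3D/K$. ∎

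The largest admissible $K$ is $(1+o(1))\log n/\log\log n$. Together with Lemma 1 and Corollary 1, this proves Part 2.

## 6 Conclusion

When errors are charged along a path, a constant regret ratio is available for every win/lose computation, at a worst-case size of $s^{\Theta(\log d/\log\log s)}$. For graded skills it is unavailable even for selection.

The size lower bound concerns brackets, which have no negations. By Theorem 2, a superpolynomial bound with negations allowed would separate P/poly from nonuniform NC. For unrestricted skills, a factor of order $\log\log n$ remains between Theorem 4 and single elimination.
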